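# Mixed-score diffusion sampling with equivalent posteriors: a sharp threshold for singular output

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion samplers for Bayesian inverse problems can be regularized by giving weight $1-\alpha$ to the score of a data-driven posterior $\mu^y$ and weight $\alpha\in(0,1)$ to that of a Gaussian posterior $\nu^y$. Schneider et al. relate this mixed score to the geometric mixture of the two posteriors, in finite dimensions and for small diffusion times. They leave open which assumptions are needed in infinite dimensions.

We study the output of the sampler on an infinite-dimensional Hilbert space, with exact scores and no time discretization or truncation. We assume that $\nu^y$ is non-degenerate, and that the posteriors are equivalent and have Gaussian tails in the Cameron–Martin norm of the diffusion noise. For $\alpha\neq1/2$, the output is equivalent to the geometric mixture if $d\mu^y/d\nu^y$ has a finite moment of order $(1-\alpha)^2/(1-2\alpha)$. We show that this order is optimal. Short of it, the output can lie, with probability arbitrarily close to one, in a set that is null for both posteriors. For $\alpha=1/2$ this can happen even when all moments are finite. Both statements follow from a Kolmogorov-type integral test.

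The same construction gives priors, depending on the data and the noise level, for which both posteriors fit the data but the sampler does not. It also yields the exact worst-case $L^q$ norm of the output density under a bound on the log-density ratio.

## 1. Introduction

Score-based diffusion (SBD) models generate samples by reversing a noising process [2]. They can be formulated on function spaces [3, 4], which makes them attractive for inverse problems governed by partial differential equations. When such a problem is severely ill-posed, the reconstruction depends strongly on the prior, and a learned prior may need support from a classical one.

For diffuse optical tomography, Schneider et al. [1] propose to run the reverse SDE with the mixed score
$$(1-\alpha)\,s(x,t;\mu^y)+\alpha\,s(x,t;\nu^y).$$
Here $\mu^y$ is a data-driven posterior and $\nu^y$ is a Gaussian posterior for the same likelihood. Their experiments use $\alpha=1/2$. For smooth densities on $\mathbb R^n$, they prove that the mixed score is locally within $O(t)$ of the score of the geometric mixture $G_\alpha\propto(\mu^y)^{1-\alpha}(\nu^y)^\alpha$ [1, Theorem 3.2]. They point out that an infinite-dimensional version of this interpretation would need further measure-theoretic assumptions. The natural candidate is equivalence, $\mu^y\sim\nu^y$, under which $G_\alpha$ is well defined and has the same null sets as both posteriors.

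It is known that combining scores does not sample the corresponding product exactly [5, 6, 7]. Moufad et al. [8] identify the missing term in the score. Soiffer et al. [9] solve the deterministic sampler for commuting Gaussians and show that its error grows without bound as the Gaussians separate. Skreta et al. [10] derive Feynman–Kac weights that correct the stochastic sampler, and Jiang and Ma [11] give a path-integral formula for the deterministic one. These results are finite-dimensional. Liao [12] obtains singular path laws by adding a prescribed error to the score. We know of no earlier example in which the exact scores of two equivalent measures produce a singular output, and of no sharp condition that excludes it.

### 1.1. Our contribution

We determine when the geometric mixture interpretation holds for the output law $Q_\alpha$, in the weak sense of sharing null sets. All results concern the idealized sampler and the admissible posteriors of Section 2. Put
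$$f=\frac{d\mu^y}{d\nu^y},\qquad Z_\alpha=\int f^{1-\alpha}\,d\nu^y,\qquad p_\alpha=\frac{(1-\alpha)^2}{1-2\alpha}\quad(\alpha\ne\tfrac12).$$

1. **Singular output** (Section 3). Among regular integrability conditions on $f$, an integral test identifies exactly those that guarantee $Q_\alpha\sim G_\alpha$. The critical moment has order $p_\alpha$. For $\alpha=1/2$ the critical condition is close to a Gaussian tail bound for $\log f$, with sharp constant $1/16$. When the test fails, the singular mass can approach its universal upper bound $1-Z_\alpha$.

2. **Data fit** (Section 4). For $\alpha\ne1/2$, a uniform bound on the moment of order $p_\alpha$ makes the sampler fit the data as the noise vanishes. Bounds on all subcritical moments do not, even if $\mu^y$, $\nu^y$ and $G_\alpha$ all fit the data. For $\alpha=1/2$, bounds on all moments do not.

3. **Bounded ratios** (Section 5). We compute the supremum of $\int(dQ_\alpha/d\nu^y)^q\,d\nu^y$ over $|\log f|\le R$. For $\alpha=1/2$ and $q=2$ it is $\cosh(R/2)/\cos(R/2)$ if $R<\pi$, and infinite otherwise.

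The examples exist for every surjective linear forward map and every non-degenerate Gaussian prior. They are worst-case priors, chosen with knowledge of $y$ and the noise level.

The positive statements adapt classical arguments for exponential martingales, notably the criterion of Kazamaki and Sekiguchi [13] as proved by Ruf [14]. The new part is the matching examples. In martingale theory one obtains counterexamples by stopping a Brownian motion. A score cannot be prescribed in this way, because it is a conditional expectation under one fixed measure. Lemma 3.4 overcomes this: on well-separated modes of $\nu^y$, the sampler simulates any bounded smooth autoregressive rule in total variation. That diffusion resembles autoregression in frequency is a known heuristic [15]. The rule we simulate is a smoothed test of power one in the sense of Robbins [16].

## 2. Preliminaries

### 2.1. Bayesian inverse problems

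Let $H$ be an infinite-dimensional separable Hilbert space, and let $A:H\to\mathbb R^m$ be bounded, linear and surjective. The data $y$ is $Ax$ plus $\mathcal N(0,\delta^2I)$ noise. Other noise covariances reduce to this one by whitening. A prior $\mu$ has the posterior $\mu^y\propto e^{-\Phi}\mu$, where $\Phi(x)=|Ax-y|^2/(2\delta^2)$.

Let $\mathcal C$ be the injective trace class covariance of the diffusion noise, and let $H_{\mathcal C}=\mathcal C^{1/2}H$ be its Cameron–Martin space. We call a probability measure $\rho$ *admissible* if $\rho(H_{\mathcal C})=1$ and $\int e^{c\|x\|_{\mathcal C}^2}d\rho<\infty$ for some $c>0$. The support condition is the one in [1, Assumption 2.3]. The uniform score bound in that assumption is neither used nor claimed here.

**Assumption 2.1.** The model-based prior $\nu$ is a Gaussian measure on the Hilbert space $H_{\mathcal C}$ with injective covariance $K$.

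This assumption is in force throughout. The posterior $\nu^y$ is Gaussian and, by Fernique's theorem, admissible. Let $\bar x$ be its mean. Let $(\lambda_i,e_i)$ be the eigenpairs of its covariance, with $(e_i)$ orthonormal in $H_{\mathcal C}$, $\lambda_1\ge\lambda_2\ge\dots>0$ and $\sum\lambda_i<\infty$. We use the coordinates
$$x=\bar x+\sum_i\sqrt{\lambda_i}\,\xi_ie_i,\qquad V=(\sqrt{\lambda_i}\,\xi_i)_i\in\ell^2 .$$
Under $\nu^y$ the $\xi_i$ are independent standard normal variables.

For a weight $\alpha$, set
$$\theta=1-\alpha,\qquad \gamma=\tfrac12-\alpha,\qquad \kappa=\tfrac12\alpha(1-\alpha),$$
and let $\sigma=1$ if $\gamma\ge0$ and $\sigma=-1$ otherwise. For $\alpha\in(0,1)\setminus\{1/2\}$ we have $p_\alpha=\theta+\kappa/\gamma\notin[0,1]$. If $\mu^y\sim\nu^y$, we write $L=\log f$ and $G_\alpha=Z_\alpha^{-1}f^\theta\nu^y$. The total variation distance $d_{\rm TV}$ takes values in $[0,1]$.

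### 2.2. Posterior sampling using mixed scores

The forward process is $dX_t=-\frac12X_t\,dt+\mathcal C^{1/2}dB_t$ with $X_0\sim\rho$. Its score is
$$s(x,t;\rho)=-\frac{x-e^{-t/2}\,\mathbb E[X_0\mid X_t=x]}{1-e^{-t}}.$$
The sampler of [1] solves, for decreasing $t$,
$$d\bar X_t=\Big(\tfrac12\bar X_t+\theta\,s(\bar X_t,t;\mu^y)+\alpha\,s(\bar X_t,t;\nu^y)\Big)|dt|+\mathcal C^{1/2}dB_t.\tag{1}$$
We run it from $t=\infty$ to $t=0$. This is made precise by the usual change to the signal-to-noise ratio $u=(e^t-1)^{-1}$; see [17].

For admissible $\rho$, let $P^\rho$ be the law on $C([0,\infty))^{\mathbb N}$ of
$$Y(u)=uV+W(u),$$
where $x\sim\rho$ and $W$ is an independent sequence of standard Brownian motions. This is the law of the coefficients of $u(e^{t/2}X_t-\bar x)$ in the basis $(e_i)$. Let $(\mathcal F_u)$ be the canonical filtration and put $b^\rho(u)=\mathbb E^\rho[V\mid\mathcal F_u]$. In superscripts we abbreviate $\mu^y,\nu^y$ to $\mu,\nu$.

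We say that a law *has drift* $b$ if, on each $\mathcal F_u$, it is equivalent to Wiener measure with density $\exp(\int_0^u\langle b,dY\rangle-\frac12\int_0^u|b|^2)$. By the formulas of Bayes and Itô, $P^\rho$ has drift $b^\rho$. The same change of variables turns (1) into
$$dY=(\theta b^\mu+\alpha b^\nu)\,du+dB,\qquad Y(0)=0 .$$
The path law $\mathbb Q$ of the sampler is the law with this drift.

It exists for every admissible $\mu^y$. Indeed, $b_i^\nu(u)=\lambda_iY_i(u)/(1+u\lambda_i)$, and $|b^\mu(u)|^2\le\mathbb E^\mu[|V|^2\mid\mathcal F_u]$. Hence, on any bounded interval, $\mathbb E^\mu\exp(c|b^\mu(u)-b^\nu(u)|^2)$ is bounded for some $c>0$. Novikov's condition therefore holds under $P^\mu$ on short intervals, which suffices by [18, Corollary 3.5.14].

The *output* is the limit in $H$
$$\hat x=\bar x+\lim_{u\to\infty}u^{-1}\sum_iY_i(u)e_i,$$
or a cemetery point if the limit does not exist. Under $P^\rho$ it equals $x$. We write $Q_\alpha$ for its law under $\mathbb Q$.

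### 2.3. Changes of measure

If $P$ and $P'$ have drifts $b$ and $b'$, Girsanov's theorem gives, for bounded stopping times $U$,
$$\mathrm{KL}\big(P|_{\mathcal F_U}\,\big\|\,P'|_{\mathcal F_U}\big)=\frac12\,\mathbb E^P\!\int_0^U|b-b'|^2du.\tag{2}$$

**Lemma 2.2.** *For every $\varepsilon>0$,*
$$d_{\rm TV}(P,P')\le P\Big(\int_0^\infty|b-b'|^2du\ge\varepsilon^2\Big)+\frac\varepsilon2 .$$

*Proof.* Let $U$ be the first time the integral reaches $\varepsilon^2$. For $F\in\mathcal F_u$, the event $F\cap\{U>u\}$ lies in $\mathcal F_{U\wedge u}$. By (2) and Pinsker's inequality, $P(F)\le P(U<\infty)+P'(F)+\varepsilon/2$. Such events $F$ form a generating algebra. ∎

Now let $\mu^y\sim\nu^y$ be admissible, so that $P^\mu=f(\hat x)P^\nu$. Define
$$L_u=\log\mathbb E^\nu[f\mid\mathcal F_u],\qquad\tau_u=\int_0^u|b^\mu-b^\nu|^2,\qquad M_u=L_u-\gamma\tau_u .$$
Under $P^\nu$, the process $N=L+\tau/2$ is a continuous local martingale with bracket $\tau$. Since $L_u$ converges to the finite limit $L(\hat x)$, we have $\tau_\infty<\infty$ $P^\nu$-almost surely. The density of $\mathbb Q$ with respect to $P^\nu$ on $\mathcal F_u$ is
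$$D_u=\exp(\theta N_u-\theta^2\tau_u/2)=\exp(\theta L_u+\kappa\tau_u).\tag{3}$$
Under $\mathbb Q$, the process $M$ is a continuous local martingale with bracket $\tau$. The factor $e^{-\kappa\tau}$ is the Feynman–Kac weight of [10].

**Lemma 2.3.** *We have $Q_\alpha\ge Z_\alpha G_\alpha$. In particular, $d_{\rm TV}(Q_\alpha,G_\alpha)\le1-Z_\alpha$. Moreover, for every measurable $E$ and $n>0$,*
$$Q_\alpha(E)\le\mathbb Q(\tau_\infty\ge n)+e^{n/2}\,\nu^y(E)^{1/2}.\tag{4}$$
*Thus $Q_\alpha\sim G_\alpha$ whenever $\mathbb Q(\tau_\infty=\infty)=0$.*

*Proof.* Fatou's lemma and (3) give $\mathbb Q\ge D_\infty P^\nu\ge f(\hat x)^\theta P^\nu$, which proves the first claim. Let $U$ be the first time $\tau$ reaches $n$. The stopped martingale $D_{u\wedge U}$ has second moment at most $e^n$, so $\mathbb Q=D_UP^\nu$ on $\mathcal F_U$. Apply the Cauchy–Schwarz inequality to the event $\{\hat x\in E,\ U=\infty\}$. ∎

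We also use *Kolmogorov's test* [19, §§1.8, 4.12]. Let $\psi$ be positive, continuous and non-decreasing for large $t$, and let $B$ be a real Brownian motion. The event that $B_t\ge\sqrt t\,\psi(t)$ for arbitrarily large $t$ has probability one if $\int^\infty t^{-1}\psi e^{-\psi^2/2}dt$ diverges, and probability zero otherwise.

## 3. Absolute continuity of the regularized sampler

A *gauge* is a concave function $g$ on $[0,\infty)$ such that $g(0)=0$, $g(t)=o(t)$ as $t\to\infty$, and $\psi(t)=g(t)/\sqrt t$ is positive and non-decreasing. Put
$$I(g)=\int_1^\infty\frac{\psi(t)}{t}\,e^{-\psi(t)^2/2}\,dt .$$
Let $w$ be the inverse of $t\mapsto|\gamma|t+g(t)$, extended by zero to negative arguments. It is convex.

**Theorem 3.1.** *Let $\alpha\in(0,1)$ and let $g$ be a gauge.*

*(a) Suppose $I(g)=\infty$. If $\mu^y\sim\nu^y$ is admissible and $\int e^{\kappa w(\sigma L)}dG_\alpha<\infty$, then $Q_\alpha\sim G_\alpha$.*

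*(b) Suppose $I(g)<\infty$, and let $z,\varepsilon\in(0,1)$. There are a prior $\mu\sim\nu$ with admissible posterior and a Borel set $E\subset H$ such that*
$$\int e^{\kappa w(|L|)}dG_\alpha<\infty,\qquad Z_\alpha\ge z,$$
*and*
$$\mu^y(E)=\nu^y(E)=G_\alpha(E)=0,\qquad Q_\alpha(E)\ge1-z-\varepsilon.\tag{5}$$
*Moreover, $Q_{\alpha'}(E)\le\varepsilon$ for every $\alpha'\in[0,1]\setminus\{\alpha\}$. If $\alpha\ne1/2$, then $\int e^{-p\sigma L}d\nu^y<\infty$ for all $p>0$.*

We call $p\in\mathbb R$ *subcritical* if $p(1-2\alpha)<(1-\alpha)^2$. The subcritical exponents form the open half-line that ends at $p_\alpha$ and contains $[0,1]$. For $\alpha=1/2$ every exponent is subcritical.

**Corollary 3.2.** *Let $\alpha,z,\varepsilon\in(0,1)$, and consider admissible posteriors $\mu^y\sim\nu^y$.*

*(i) If $\alpha\ne1/2$ and $\int f^{p_\alpha}d\nu^y<\infty$, then $Q_\alpha\sim G_\alpha$.*

*(ii) There is an example with $Z_\alpha\ge z$ and (5) for which $\int f^pd\nu^y<\infty$ for every subcritical $p$.*

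*(iii) Let $\alpha=1/2$ and $\Theta(x)=x^2/\log\log(x^2+16)$. If $\int e^{\Theta(L)/16}d\nu^y<\infty$, then $Q_\alpha\sim G_\alpha$. There is an example with $Z_\alpha\ge z$ and (5) for which $\int e^{c\,\Theta(L)}d\nu^y<\infty$ for every $c<1/16$.*

**Remark 3.3.** In the example of Theorem 3.1(b), the law of $(\xi_1,\dots,\xi_n)$ has a positive Schwartz density for every $n$, and so does its geometric mixture with the Gaussian. These marginals therefore satisfy the hypotheses of [1, Theorem 3.2]. The example shows that the bound $1-Z_\alpha$ of Lemma 2.3 is optimal, even for the singular part alone. For $2\varepsilon<1-z$, the map $\alpha'\mapsto Q_{\alpha'}$ is discontinuous in total variation at $\alpha$, whereas $\alpha'\mapsto G_{\alpha'}$ is continuous.

### 3.1. Autoregressive posteriors

The proof of Theorem 3.1 rests on a class of posteriors for which the sampler can be computed.

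A *rule* is a sequence of smooth functions $a_k:\mathbb R^{k-1}\to\mathbb R$, $k\ge1$, with $\bar a=\sup_k\|a_k\|_\infty<\infty$ and with all derivatives of polynomial growth. *Blocks* are unit vectors $c_k\in\ell^2$ with finite, pairwise disjoint supports. Put $\eta_k=\langle c_k,\xi\rangle$. Let $\lambda_k^-$ and $\lambda_k^+$ be the smallest and the largest $\lambda_i$ on the support of $c_k$.

Take a standard normal sequence $\xi'$ and put $\zeta_k=\langle c_k,\xi'\rangle$. For $\beta\in[0,1]$ define recursively
$$\eta_k=\zeta_k+\beta a_k(\eta_1,\dots,\eta_{k-1}),\qquad\xi=\xi'+\beta\sum_ka_kc_k.\tag{6}$$
Let $\rho_\beta$ be the resulting law of $x$, so that $\rho_0=\nu^y$.

In (6) we have $x=x'+\Delta$ with $x'\sim\nu^y$ and $\|\Delta\|^2_{\mathcal C}\le\bar a^2\sum_i\lambda_i$. Thus $\rho_\beta$ is admissible. Also $\Phi(x)\le\Phi(x')+C|Ax'-y|+C$ and $e^\Phi\nu^y\propto\nu$, so $\int e^\Phi d\rho_1<\infty$. Hence $\rho_1$ is the posterior of the prior $\mu\propto e^\Phi\rho_1$, and $\mu\sim\nu$ if $\rho_1\sim\nu^y$.

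Let $\rho_{\beta,k}$ be the law obtained by setting $a_j=0$ for $j>k$. Its density with respect to $\nu^y$ is
$$f_{\beta,k}=\exp\big(\beta\ell_k+\tfrac12\beta(1-\beta)T_k\big),\qquad\ell_k=\sum_{j\le k}\big(a_j\eta_j-\tfrac12a_j^2\big),\quad T_k=\sum_{j\le k}a_j^2.\tag{7}$$

**Lemma 3.4.** *For every rule and every $\varepsilon>0$ there are numbers $r_k\in(0,1/2]$, depending only on the rule and $\varepsilon$, with the following property. If the blocks satisfy*
$$\lambda_{k+1}^+\le r_k^2\,\lambda_k^-\qquad(k\ge1),\tag{8}$$
*then the sampler for $\mu^y=\rho_1$ satisfies $d_{\rm TV}(Q_\alpha,\rho_{1-\alpha})\le\varepsilon$ for all $\alpha\in[0,1]$.*

Since $\lambda_i\to0$, condition (8) can always be met by coordinate vectors. When $T_\infty<\infty$, formula (7) shows that $\rho_{1-\alpha}$ differs from $Z_\alpha G_\alpha$ by the factor $e^{\kappa T_\infty}$. All our examples exploit this factor.

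*Proof.* Write $P^\beta,b^\beta$ for the path law and drift of $\rho_\beta$, and $P^{\beta,k},b^{\beta,k}$ for those of $\rho_{\beta,k}$. We show that $b^\beta$ is nearly affine in $\beta$.

Put $r_0=u_0=0$ and $u_k=1/(r_k\lambda_k^-)$. By (8), $u_k$ increases to infinity, and for $k\ge1$
$$u_k\lambda_j^-\ge\frac1{r_k}\quad(j\le k),\qquad u_k\sum_{j>k}\lambda_j^+\le2r_k.\tag{9}$$
The vectors $\omega_j(u)=\big(c_{j,i}\sqrt{\lambda_i}/(1+u\lambda_i)\big)_i$ have disjoint supports and satisfy
$$\int_u^\infty|\omega_j|^2=\sum_i\frac{c_{j,i}^2}{1+u\lambda_i}\le\frac1{1+u\lambda_j^-}.\tag{10}$$

Fix $k$. For $j<k$ let
$$\hat\eta_j=\sum_i\frac{c_{j,i}\,Y_i(u_{k-1})}{u_{k-1}\sqrt{\lambda_i}}.$$
This equals $\eta_j$ plus an independent centred Gaussian of variance at most $r_{k-1}$. For $u\in(u_{k-1},u_k]$ set $v(u)=a_k(\hat\eta_1,\dots,\hat\eta_{k-1})\,\omega_k(u)$. The process $v$ is adapted and does not depend on $\beta$. Define
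$$J_{\beta,k}=\int_{u_{k-1}}^{u_k}|b^\beta-b^0-\beta v|^2du .$$

*Step 1: the first $k$ blocks.* Under $P^0$ and given $\mathcal F_u$, the $\xi_i$ are independent Gaussians with variances $(1+u\lambda_i)^{-1}$. Under $P^{\beta,k}$ this conditional law is tilted by $f_{\beta,k}$. Gaussian integration by parts gives
$$b^{\beta,k}(u)-b^0(u)=\sum_{j\le k}\mathbb E^{\beta,k}\big[\partial_{\eta_j}\log f_{\beta,k}\mid\mathcal F_u\big]\,\omega_j(u).$$
Here $\partial_{\eta_k}\log f_{\beta,k}=\beta a_k$. By (9), (10) and Jensen's inequality,
$$\mathbb E^{\beta,k}\!\int_{u_{k-1}}^{u_k}|b^{\beta,k}-b^0-\beta v|^2\le r_{k-1}\sum_{j<k}\mathbb E^{\beta,k}|\partial_{\eta_j}\log f_{\beta,k}|^2+\mathbb E^{\beta,k}|a_k(\eta)-a_k(\hat\eta)|^2 .$$
The derivatives of the rule grow polynomially, and $|\eta_j|\le|\zeta_j|+\bar a$. So the right side is at most $C_kr_{k-1}$, where $C_k$ depends only on the rule. For $k=1$ it vanishes, since $a_1$ is a constant.

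*Step 2: the later blocks.* Couple $\rho_{\beta,k}$ and $\rho_\beta$ through the same $\xi'$. The squared distance between the two vectors $V$ is at most $\bar a^2\sum_{j>k}\lambda_j^+$. The Cameron–Martin formula, convexity of relative entropy and (9) give
$$\mathrm{KL}\big(P^{\beta,k}|_{\mathcal F_{u_k}}\,\big\|\,P^\beta|_{\mathcal F_{u_k}}\big)\le\bar a^2r_k.\tag{11}$$
Together with (2) and Step 1, this yields
$$\mathbb E^{\beta,k}J_{\beta,k}\le2C_kr_{k-1}+4\bar a^2r_k.\tag{12}$$

*Step 3: change of measure.* Integrating out $\eta_k,\dots,\eta_1$ in turn shows that $\int(f_{\theta,k}/f_{\beta,k})^2d\rho_{\beta,k}\le e^{k\bar a^2}$. By (11), Pinsker's inequality and the Cauchy–Schwarz inequality, every $F\in\mathcal F_{u_k}$ satisfies
$$P^\theta(F)\le\bar a\sqrt{r_k}+e^{k\bar a^2/2}\,P^{\beta,k}(F)^{1/2}.$$
With (12) and Markov's inequality we obtain
$$P^\theta\big(J_{\beta,k}\ge2^{-k-2}\varepsilon^2\big)\le C_k'\big(\sqrt{r_{k-1}}+\sqrt{r_k}\big),$$
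where $C_k'$ depends only on the rule and $\varepsilon$.

Choose $r_k\le1/2$ with $(C_k'+C_{k+1}')\sqrt{r_k}\le2^{-k-2}\varepsilon$. Take a union bound over $k$ and over $\beta\in\{\theta,1\}$. With $P^\theta$-probability at least $1-\varepsilon/2$,
$$\int_0^\infty|b^\theta-\theta b^1-\alpha b^0|^2du\le2\sum_k(J_{\theta,k}+J_{1,k})<\varepsilon^2 .$$
Lemma 2.2 gives $d_{\rm TV}(P^\theta,\mathbb Q)\le\varepsilon$. The output under $P^\theta$ has law $\rho_\theta$. ∎

### 3.2. Proofs of the main results

*Proof of Theorem 3.1(a).* The function $\phi(x)=\theta x+\kappa w(\sigma x)$ is convex, and $\int e^{\phi(L)}d\nu^y<\infty$ by assumption. Let
$$U_n=\inf\{u:\ \tau_u\ge n,\ \sigma M_u\ge g(\tau_u)\}.$$
Under $\mathbb Q$, the process $\sigma M$ is a Brownian motion run with the clock $\tau$. By Kolmogorov's test, $U_n<\infty$ $\mathbb Q$-almost surely on $\{\tau_\infty=\infty\}$.

On $\{U_n<\infty\}$ we have $\sigma L_{U_n}\ge|\gamma|\tau_{U_n}+g(\tau_{U_n})$. Therefore $\tau_{U_n}\le w(\sigma L_{U_n})$, and (3) gives $D_{U_n}\le e^{\phi(L_{U_n})}$.

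As $\sigma x\to\infty$, the slope of $\phi$ tends to $p_\alpha\notin[0,1]$, or to $+\infty$ if $\gamma=0$. Since $\sigma L_{U_n}\ge g(n)$, the right derivative $p$ of $\phi$ at $L_{U_n}$ lies outside $[0,1]$ for large $n$. The tangent inequality for $\phi$ and Jensen's inequality for $x\mapsto x^p$ give, on $\{U_n<\infty\}$,
$$\mathbb E^\nu[e^{\phi(L)}\mid\mathcal F_{U_n}]\ge e^{\phi(L_{U_n})}\,\mathbb E^\nu\big[(fe^{-L_{U_n}})^p\mid\mathcal F_{U_n}\big]\ge e^{\phi(L_{U_n})}.$$
Consequently,
$$\mathbb Q(\tau_\infty=\infty)\le\mathbb Q(U_n<\infty)=\mathbb E^\nu[D_{U_n};U_n<\infty]\le\mathbb E^\nu[e^{\phi(L)};\tau_\infty\ge n].$$
The right side tends to zero, and Lemma 2.3 applies. ∎

*Proof of Theorem 3.1(b).* *Step 1: the rule.* Since $I(g)<\infty$, we have $\psi\to\infty$. Since $\psi(t)=o(\sqrt t)$, Kolmogorov's integral also converges for $\psi(t)-2/\sqrt t$. Hence, almost surely, $|B_t|\le g(t)-2$ for all large $t$. We can therefore fix $t_0$ with $\psi(t_0)\ge1$ such that $g_0(t)=g(t+t_0)-2$ is positive and
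$$\mathbb P\big(|B_t|\le g_0(t)\text{ for all }t\ge0\big)\ge1-\varepsilon/3.\tag{13}$$

Choose a smooth $\chi:\mathbb R^2\to[0,1]$ such that, for $t\ge0$,
$$\chi(t,x)=1\ \text{ if }|x|\le g_0(t),\qquad\chi(t,x)=0\ \text{ if }|x|\ge g_0(t)+1 .$$
Choose also a smooth $\chi_0:\mathbb R\to[0,1]$ with bounded derivatives, such that $\{\chi_0=0\}$ and $\{\chi_0=1\}$ have standard normal measure at least $z$ and $1-z-\varepsilon/3$, respectively. With $S_k=\ell_k-\gamma T_k$, define
$$a_1=0,\qquad a_k=k^{-1/2}\chi_0(\eta_1)\,\chi(T_{k-1},S_{k-1})\quad(k\ge2).\tag{14}$$
Then $T_k\le\bar T_k:=\sum_{j=2}^k1/j\le\log k$. The derivatives of $\chi$ are bounded on $[0,\bar T_k]\times\mathbb R$, so (14) is a rule.

Take coordinate blocks as in Lemma 3.4 with accuracy $\varepsilon/3$. Set $\mu^y=\rho_1$ and $E=\{T_\infty=\infty\}$.

*Step 2: the exceptional set.* Under $\rho_\beta$,
$$S_k=\sum_{j\le k}a_j\zeta_j+(\beta-\theta)T_k .$$
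The sum is a square-integrable martingale with bracket $T_k$. It converges almost surely on $E^c$ and is $o(T_k)$ on $E$ [20, Theorems 4.5.2 and 4.5.3].

Let $\beta\ne\theta$. On $E$ we would have $|S_k|>g_0(T_k)+1$ for all large $k$, and hence $a_k=0$ for all large $k$. This contradicts $T_\infty=\infty$, so $\rho_\beta(E)=0$.

Let $\beta=\theta$. Suppose that $\chi_0(\zeta_1)=1$ and that $|\sum_{j=2}^kj^{-1/2}\zeta_j|\le g_0(\bar T_k)$ for all $k$. By induction, $a_k=k^{-1/2}$ for every $k\ge2$. Thus (13) gives
$$\rho_\theta(E)\ge\rho_\theta(T_k=\bar T_k\text{ for all }k)\ge1-z-2\varepsilon/3.\tag{15}$$
Lemma 3.4 now yields the bounds on $Q_\alpha(E)$ and $Q_{\alpha'}(E)$.

The sequence $(f_{\beta,k})_k$ is the density process of $\rho_\beta$ with respect to $\nu^y$, along the filtration that starts with the part of $\xi$ orthogonal to the blocks and reveals $\eta_1,\eta_2,\dots$. On $E^c$ it has a finite positive limit under both measures. The absolutely continuous part of $\rho_\beta$ has this limit as its density, and the singular part is carried by $\{\limsup_kf_{\beta,k}=\infty\}$ [20, Theorem 4.3.5]. Hence $\mu^y\sim\nu^y$, $L=\ell_\infty$, and
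$$\rho_\theta|_{E^c}=e^{\theta L+\kappa T_\infty}\,\nu^y.\tag{16}$$
This proves (5). Since $f=1$ on $\{\chi_0(\eta_1)=0\}$, we also have $Z_\alpha\ge z$.

*Step 3: integrability.* By (16),
$$Z_\alpha\int e^{\kappa w(|L|)}dG_\alpha=\int_{E^c}e^{\kappa(w(|L|)-T_\infty)}d\rho_\theta.\tag{17}$$
Put $o_k=k^{-1/2}|\eta_k-\theta a_k|$, so that $|S_k-S_{k-1}|\le o_k$. Under $\rho_\theta$ we have $o_k=k^{-1/2}|\zeta_k|$. There are two cases on $E^c$.

If $|S_\infty|\le g_0(T_\infty)+2$, then $|L|\le|\gamma|T_\infty+g(T_\infty+t_0)$. Hence $w(|L|)\le T_\infty+t_0$, and the integrand in (17) is at most $e^{t_0}$.

Otherwise there is a last $k$ with $a_k\ne0$, because $a_k\ne0$ requires $|S_{k-1}|<g_0(T_{k-1})+1$. For this $k$ we have $|S_\infty|\le g_0(T_k)+1+o_k$, so $o_k>1$. Put $t=T_k+t_0$. Then
$$|L|\le|\gamma|t+g(t)+o_k,\qquad g\big((\sqrt t+o_k)^2\big)\ge(\sqrt t+o_k)\psi(t)\ge g(t)+o_k .$$
It follows that $w(|L|)\le2t+2o_k^2$. Since $\kappa\le1/8$ and $T_k\le\log k$, the integrand is at most $k\,e^{t_0+\zeta_k^2/4}$.

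Thus (17) is bounded by
$$e^{t_0}\Big(1+\sum_kk\,\mathbb E\big[e^{\zeta_k^2/4};\,|\zeta_k|>\sqrt k\big]\Big)<\infty .$$

Finally, let $\gamma\ne0$. In both cases,
$$\sigma L\ge|\gamma|T_\infty-g(T_\infty+t_0)-\sup_ko_k\ge-C-\sup_ko_k .$$
Under $\nu^y$ we have $\sup_ko_k\le1+\sup_kk^{-1/2}|\zeta_k|$, which has all exponential moments by a union bound. ∎

*Proof of Corollary 3.2.* (i) Take $g(t)=\sqrt t$, for which $I(g)=\infty$. Since $w(x)\le\max(x,0)/|\gamma|$, we have $f^\theta e^{\kappa w(\sigma L)}\le f^\theta+f^{p_\alpha}$.

(ii) Take $g(t)=t^{2/3}$, for which $I(g)<\infty$. If $\gamma=0$, then $w(x)=x^{3/2}$ for $x\ge0$, so all moments of $f$ are finite. If $\gamma\ne0$, then $w(x)\sim x/|\gamma|$, and $p$ is subcritical exactly when $\sigma p<\sigma p_\alpha$. On $\{\sigma L\ge0\}$ this gives $f^p\le Cf^\theta e^{\kappa w(|L|)}$. On $\{\sigma L<0\}$ use $f^p\le e^{-|p|\sigma L}$.

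(iii) For large $t$ put
$$g_1(t)^2=2t(\log\log t+1),\qquad g_2(t)^2=2t(\log\log t+2\log\log\log t),$$
and join both functions linearly to the origin. They are gauges with $I(g_1)=\infty$ and $I(g_2)<\infty$. Here $\kappa=1/8$, and as $x\to\infty$ their inverses satisfy
$$\kappa w_1(x)=\frac{x^2}{16(\log\log x^2+1+o(1))},\qquad\kappa w_2(x)\sim\frac{\Theta(x)}{16}.$$
Hence $|x|/2+\kappa w_1(|x|)\le\Theta(x)/16+C$, and $c\,\Theta(x)\le x/2+\kappa w_2(|x|)+C_c$ for $c<1/16$. Apply Theorem 3.1(a) with $g_1$ and Theorem 3.1(b) with $g_2$. ∎

## 4. Data fit in the small-noise limit

Both scores in (1) are conditioned on the same measurement, so one may expect their combination to respect it. We now fix $A$, $\nu$ and $y$, and let $\delta\to0$. A family $(\pi_\delta)$ of laws *fits the data* if
$$\lim_{h\to\infty}\limsup_{\delta\to0}\pi_\delta\big(|Ax-y|>h\delta\big)=0 .$$

Regard $A$ as a map on $H_{\mathcal C}$, where it is still surjective, and put $\Sigma=AKA^*>0$. The covariance of $\nu_\delta^y$ is $K_\delta=K-KA^*(\Sigma+\delta^2I)^{-1}AK$, so
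$$K_\delta A^*=\delta^2KA^*(\Sigma+\delta^2I)^{-1}.\tag{18}$$
Under $\nu^y_\delta$, the residual $(Ax-y)/\delta$ has mean $O(\delta)$ and covariance $\Sigma(\Sigma+\delta^2I)^{-1}\to I$. The Gaussian posteriors therefore fit the data.

**Theorem 4.1.** *Let $\alpha\in(0,1)$.*

*(a) Suppose that $\alpha\ne1/2$, that $\mu_\delta^y\sim\nu_\delta^y$ are admissible, and that $\sup_\delta\int f_\delta^{p_\alpha}d\nu_\delta^y<\infty$. Then $(Q_{\alpha,\delta})$ fits the data.*

*(b) Let $z,\varepsilon\in(0,1)$. For all small $\delta$ there are priors $\mu_\delta\sim\nu$ with admissible posteriors and the following properties. Each $f_\delta$ is a smooth function of finitely many coordinates, $Z_{\alpha,\delta}\ge z$, and $\sup_\delta\int f_\delta^pd\nu_\delta^y<\infty$ for every subcritical $p$. The families $(\mu_\delta^y)$ and $(G_{\alpha,\delta})$ fit the data, but*
$$\liminf_{\delta\to0}Q_{\alpha,\delta}\big(|Ax-y|>h\delta\big)\ge1-z-\varepsilon\qquad\text{for every }h>0.$$

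The idea of (b) is that well-measured directions have small posterior variance and are generated late. By then the sampler may have entered a region to which both posteriors give almost no mass.

*Proof.* (a) For $h>0$, let $U$ be the first time $\sigma M$ reaches $h$. On $\{U<\infty\}$, formula (3) reads $D_U=\exp(p_\alpha L_U-\kappa h/|\gamma|)$. Jensen's inequality gives
$$\mathbb Q(U<\infty)\le e^{-\kappa h/|\gamma|}\int f_\delta^{p_\alpha}d\nu_\delta^y .$$
The reflection principle gives $\mathbb Q(U=\infty,\ \tau_\infty\ge n)\le h/\sqrt n$. Thus $\mathbb Q(\tau_\infty\ge n)\to0$ uniformly in $\delta$. The claim follows from (4).

(b) *Step 1: the rules.* Start from the rule (14) with $g(t)=t^{2/3}$. Regard $f=e^{\ell_\infty}$ as a function of independent standard normal variables $\eta_j$, and write $\mathsf E$ for their expectation. Its law does not depend on the blocks, and its subcritical moments are finite. The events $F_k=\{T_k>\bar T_k-1\}$ have probability tending to zero.

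Let $\chi_1:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. For $k\ge4$ and $h_k>0$, define the $k$-th rule by keeping $a_1,\dots,a_k$ and setting
$$a_{k+1}=h_k\,\chi_1(T_k-\bar T_k),\qquad a_j=0\quad(j>k+1).$$
Let $f^{(k)}$ be the density of its law $\rho_1$. Since $\bar T_k\ge1$, this density equals one on $\{\chi_0(\eta_1)=0\}$, which gives $Z_\alpha\ge z$.

Let $p\notin[0,1]$ be subcritical. Integrate out $\eta_{k+1}$ and apply Jensen's inequality to $e^{\ell_k}=\mathsf E[f\mid\eta_1,\dots,\eta_k]$. This gives
$$\mathsf E(f^{(k)})^p\le\mathsf Ef^p+e^{p(p-1)h_k^2/2}\,\mathsf E[f^p;F_k].$$
By a diagonal argument, we can let $h_k\to\infty$ so slowly that the right side is bounded in $k$ for each rational $p$ of this kind. By Hölder's inequality, all subcritical moments are then bounded. Some $p>1$ is subcritical. So, whichever rules and blocks we use, $\mu^y_\delta$ and $G_{\alpha,\delta}$ have densities bounded in $L^p(\nu_\delta^y)$ and fit the data.

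*Step 2: the blocks.* Let $\mathsf e$ be the first coordinate vector of $\mathbb R^m$. The first component of $(Ax-y)/\delta$ is $O(\delta)+\langle d,\xi\rangle$, where $d_i=\delta^{-1}\sqrt{\lambda_i}\langle e_i,A^*\mathsf e\rangle_{\mathcal C}$. We have $|d|\to1$, and (18) gives
$$\sum_i\lambda_id_i^2=\delta^{-2}\|K_\delta A^*\mathsf e\|_{\mathcal C}^2=O(\delta^2).\tag{19}$$

Fix $k$. Let $(r_j)$ be given by Lemma 3.4 for the $k$-th rule and accuracy $\varepsilon/3$. Since $K-K_\delta$ is positive and has rank at most $m$, the eigenvalues interlace: $\lambda_{i+m}(K)\le\lambda_i\le\lambda_i(K)$. Choose $n_1<\dots<n_k$, independently of $\delta$, with
$$\lambda_{n_{j+1}}(K)\le r_j^2\,\lambda_{n_j+m}(K),$$
and let $c_1,\dots,c_k$ be the corresponding coordinate vectors.

Put $\lambda_*=r_k^2\lambda_{n_k+m}(K)$. By (19), $\sum_{\lambda_i>\lambda_*}d_i^2\to0$ as $\delta\to0$. Hence there is $\delta_k>0$ such that, for $\delta\le\delta_k$, some finitely supported unit vector $c_{k+1}$ on $\{i:\lambda_i\le\lambda_*\}$ satisfies $|d-c_{k+1}|\le1/(k+h_k)$. Choose the remaining blocks so that (8) holds.

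*Step 3: the residual.* Under $\rho_\theta$, formula (6) gives
$$\langle d,\xi\rangle\ge\langle d,\xi'\rangle+\theta a_{k+1}-1 .$$
The first term is a centred Gaussian with bounded variance. By (15), $a_{k+1}=h_k$ with probability at least $1-z-2\varepsilon/3$. We may assume that $\delta_k$ decreases strictly to zero. Use the $k$-th rule for $\delta\in(\delta_{k+1},\delta_k]$. Since $h_k\to\infty$, Lemma 3.4 completes the proof. ∎

## 5. Bounded density ratios

We finally consider posteriors with $|\log f|\le R$. They are admissible, and they arise from the priors $\mu\propto f\nu$. Here the worst case has a closed form. We read $\cos(ix)$ as $\cosh x$.

**Theorem 5.1.** *Let $\alpha\in(0,1)$, $R>0$ and $q\ge1$, and put*
$$q_*=\frac{1+\pi^2/R^2}{4\alpha(1-\alpha)}.$$
*If $|\log f|\le R$, then $Q_\alpha\sim\nu^y$. For $q<q_*$,*
$$\sup_{|\log f|\le R}\int\Big(\frac{dQ_\alpha}{d\nu^y}\Big)^qd\nu^y=\frac{\cosh\big((q(1-\alpha)-\frac12)R\big)}{\cos\Big(R\sqrt{q\alpha(1-\alpha)-\frac14}\Big)}.\tag{20}$$
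*For $q\ge q_*$ the supremum is infinite. It is unchanged if $f$ is required to depend on finitely many coordinates.*

**Remark 5.2.** The density $dG_\alpha/d\nu^y$ is at most $e^{2R}$. In contrast, $dQ_\alpha/d\nu^y$ has no bound in terms of $R$ and $\alpha$ alone, however small $R$ is.

*Proof of Theorem 5.1.* Let $\Lambda_t=B_t-t/2$, let $\varsigma_R$ be its exit time from $(-R,R)$, and put
$$\Psi_q(R)=\mathbb E\exp\big(q\theta\Lambda_{\varsigma_R}+q\kappa\varsigma_R\big).$$
Remove the drift by the Cameron–Martin formula. If $\varsigma$ is the exit time of $B$ itself, then $B_\varsigma$ and $\varsigma$ are independent by symmetry, and
$$\Psi_q(R)=\mathbb Ee^{(q\theta-1/2)B_\varsigma}\;\mathbb Ee^{(q\kappa-1/8)\varsigma}.$$
It is classical that $\mathbb Ee^{a\varsigma}=1/\cos(R\sqrt{2a})$ for $a<\pi^2/(8R^2)$, and that this expectation is infinite otherwise. So $\Psi_q(R)$ is the claimed value, and $\Psi_1(R)=1$.

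*Upper bound.* Under $P^\nu$, the Dambis–Dubins–Schwarz theorem gives $L_u=\Lambda_{\tau_u}$, where $\tau_\infty$ is a stopping time of a filtration in which $B$ is a Brownian motion. Since $|L_u|\le R$, and $\Lambda$ leaves $[-R,R]$ immediately after $\varsigma_R$, we have $\tau_\infty\le\varsigma_R$.

The martingale $\exp(\theta\Lambda_t+\kappa t)$, stopped at $\varsigma_R$, is uniformly integrable because $\Psi_1(R)=1$. Optional stopping, (3) and Jensen's inequality give
$$\mathbb Q=D_\infty P^\nu,\qquad\mathbb E^\nu D_\infty^q\le\Psi_q(R).\tag{21}$$
Conditioning on the output proves the equivalence and the upper bound.

*Lower bound.* Fix $0<r<R$. Let $\varphi_n:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-r,r]$ and to $0$ outside $(-r-1/n,r+1/n)$. Consider the rule
$$a_k=n^{-1}\varphi_n(\ell_{k-1})\quad(k\le n^3),\qquad a_k=0\quad(k>n^3),$$
with $\ell_0=0$ and with blocks from Lemma 3.4 for accuracy $1/n$. Write $\ell=\ell_{n^3}$ and $T=T_{n^3}$. The sampler for $\mu_n=e^\ell\nu^y$ has an output law within $1/n$ of $e^{\theta\ell+\kappa T}\nu^y$.

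By the strong Markov property, the law of $(\ell_k,T_k)_k$ under $\nu^y$ is realized by
$$T_k=T_{k-1}+n^{-2}\varphi_n(\Lambda_{T_{k-1}})^2,\qquad\ell_k=\Lambda_{T_k}.$$
In this realization $T\ge\min(\varsigma_r,n)$. Also $T\le t$ whenever $|\Lambda|\ge r+1/n$ throughout $[t-n^{-2},t]$. Hence $T\to\varsigma_r$ almost surely, and
$$(\ell,T)\to(\Lambda_{\varsigma_r},\varsigma_r)\quad\text{in law under }\nu^y.\tag{22}$$

It remains to remove the overshoot. Let $\tilde\ell$ be $\ell$ clipped to $[-r,r]$, and let $\tilde\mu_n\propto e^{\tilde\ell}\nu^y$. By (22), $\int e^{\tilde\ell}d\nu^y\to\mathbb Ee^{\Lambda_{\varsigma_r}}=1$. So the log-density of $\tilde\mu_n$ is bounded by $R$ for large $n$. Moreover,
$$|\ell-\tilde\ell|\le n^{-1}\Big(2+\max_{k\le n^3}|\eta_k|\Big),$$
which tends to zero in $L^1(\nu^y)$. It follows that $\mathrm{KL}(\tilde\mu_n\|\mu_n)\to0$.

By (2), the variable $J_n=\int_0^\infty|b^{\tilde\mu_n}-b^{\mu_n}|^2du$ satisfies
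$$\mathbb E^\nu J_n\le e^R\,\mathbb E^{\tilde\mu_n}J_n\le2e^R\,\mathrm{KL}(\tilde\mu_n\|\mu_n)\to0 .$$
Apply (21) to $\tilde\mu_n$ with an exponent in $(1,q_*)$. By Hölder's inequality, $J_n\to0$ also in probability under the sampler for $\tilde\mu_n$. Lemma 2.2 then shows that the total variation distance between the samplers for $\tilde\mu_n$ and $\mu_n$ tends to zero.

The output density for $\tilde\mu_n$ therefore differs from $e^{\theta\ell+\kappa T}$ by $o(1)$ in $L^1(\nu^y)$. By (22) and Fatou's lemma, the supremum in (20) is at least $\Psi_q(r)$. Let $r\uparrow R$. ∎

## 6. Discussion and Conclusions

Equivalence of the two posteriors makes the geometric mixture well defined on function space, but it does not make the mixed-score sampler share its null sets. For admissible posteriors and regular integrability conditions, Theorem 3.1 identifies the missing assumption exactly. The requirement is mild for $\alpha$ near $0$ or $1$. It is strongest at $\alpha=1/2$, where finiteness of all Rényi divergences in both directions is not enough. The same critical moment governs data fit, even though both scores contain the exact likelihood.

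These results do not contradict [1, Theorem 3.2], which is a local statement about scores in a fixed dimension. They limit what can be concluded about samples, uniformly over priors and discretizations. What always remains true is $Q_\alpha\ge Z_\alpha G_\alpha$, and the fraction $Z_\alpha$ cannot be increased in general.

Several limitations should be noted. We treat exact scores in continuous time and without early stopping. Our priors depend on the data and use very widely separated modes, so they make no prediction about the trained $32\times32$ model of [1]. It would be useful to know how many modes are needed for a given failure probability when the spectrum is that of a realistic optical tomography problem.
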